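\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\offd}{\operatorname{offd}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\mis}{\operatorname{mis}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\two}[1]{\lVert #1\rVert_2}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\os}[1]{\lVert #1\rVert_{\mathrm{os}}}
\let\hat\widehat
\let\tilde\widetilde

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

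\begin{document}

\title{Semidefinite programming on population clustering:\\ sharp rates with related individuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to divide $n$ individuals into two sub-gaussian populations from $p$ weakly informative features. Zhou (2024) proved that a max-cut type semidefinite program has error $\exp(-cs^2w_{\min}^4)$, where $s^2$ is a signal-to-noise ratio and $w_{\min}$ is the share of the smaller population. That theorem needs independent individuals and nearly equal total variances in the two populations. We remove both assumptions by changing only the input matrix of the program. The error is at most $\exp(-cS^2)$, where $S^2\ge c\,w_{\min}s^2$ is the optimal signal-to-noise ratio, even when each individual has many unknown relatives. For Gaussian noise the error is $\exp(-(1-o(1))S^2/8)$. This is the minimax rate, with its constant, known so far only for independent samples. We also determine how much relatedness can be tolerated. In the small-sample, partial recovery regime, $o(S\sqrt n)$ relatives per individual leave the minimax exponent unchanged, while with $\omega(S\sqrt n)$ relatives no estimator has an exponent of order $S^2$. Finally, we show that the original program needs both assumptions even for balanced clusters, which settles a conjecture of Zhou in the negative.
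\end{abstract}

\section{Introduction}

A geneticist who has typed $n$ individuals at $p$ markers would like to sort them by population of origin. Each marker says little, and $p$ is usually far larger than $n$. The sample also tends to contain relatives whom nobody has declared. This \emph{cryptic relatedness} is known to distort inferred ancestry \cite{AB09,CMT15}, yet the error bounds available for high-dimensional clustering treat individuals as independent. We ask what remains true without that assumption.

Let $X\in\R^{n\times p}$ have rows $X_1,\dots,X_n$. There is an unknown partition $[n]=\MC_1\cup\MC_2$ such that
\[
X_i=\mu^{(g)}+\Z_i,\qquad \E\Z_i=0,\qquad\text{for } i\in\MC_g,\ g=1,2 .
\]
The target is the membership vector $u$, equal to $1$ on $\MC_1$ and $-1$ on $\MC_2$. We write
\[
\theta=\mu^{(1)}-\mu^{(2)},\quad \Delta^2=\two{\theta}^2=p\gamma,\quad w_g=|\MC_g|/n,\quad w_{\min}=w_1\wedge w_2,\quad w=w_1w_2\asymp w_{\min}.
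\]
Dependence between individuals is recorded by the unknown \emph{kinship matrix}
\[
K_{ij}:=\E\ip{\Z_i,\Z_j},\qquad i,j\in[n].
\]
The difficulty is one of scale. For balanced clusters with unit noise, independent individuals can be clustered once the signal in the Gram matrix, which has norm of order $n\Delta^2$, exceeds a multiple of $\sqrt{np}$. A single pair of siblings adds an entry of order $p$, which is much larger when $p\gg n$.

\noindent{\bf Estimators and convex relaxation.}
Let $E_n=\one\one^T$, $\Pi=I_n-E_n/n$ and $\mathcal M=\{Z\succeq0: Z_{ii}=1\ \forall i\}$. With the centered data $Y=\Pi X$, Zhou \cite{Zhou23,Zhou24} studies
\[
\text{(SDP1)}\qquad \text{maximize }\ \ip{YY^T-\bar\lambda E_n,Z}\ \text{ over } Z\in\mathcal M,\qquad
\bar\lambda=\frac{2}{n(n-1)}\sum_{i<j}\ip{Y_i,Y_j}.
\]
We keep the feasible set and change the matrix. For $0<\tau\le\infty$ let $\psi(x)=(-\tau)\vee(x\wedge\tau)$, and let $h_\tau(x)=\int_0^x\psi$ be Huber's loss \cite{Hub64}.

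\begin{definition}{\bf (Robust centering)}\label{def:A}
Let $\hat a\in\R^n$ minimize the convex function $a\mapsto\sum_{i<j}h_\tau(\ip{X_i,X_j}-a_i-a_j)$. Set $A_{ii}=0$ and
\[
A_{ij}=\psi\big(\ip{X_i,X_j}-\hat a_i-\hat a_j\big),\qquad i\ne j .
\]
\end{definition}

For $\tau=\infty$ this is the $\mathcal U$-centering of Sz\'ekely and Rizzo \cite{SR14}. Given $0<\delta\le1/12$, our estimator $\hat Z$ is any solution of
\[
\text{(SDP2)}\qquad \text{maximize }\ \ip{A+\lambda E_n,Z}\ \text{ over } Z\in\mathcal M,\qquad \lambda=(1-\delta)\,\lambda_{\max}(A)/n .
\]
Errors of matrices and of label vectors are measured by
\[
\err(Z)=\frac1{n^2}\sum_{i,j}|Z_{ij}-u_iu_j|,\qquad \mis(\hat u)=\frac1n\min_{\pm}\#\{i:\hat u_i\ne\pm u_i\}.
\]

\subsection{Our approach and contributions}

Our results are stated in terms of a signal-to-noise ratio (SNR) $S^2$, defined in \eqref{eq:snr}.

(a) Theorem~\ref{thm:main} bounds the error of SDP2 by $\exp(-cS^2)$ for dependent sub-gaussian individuals. The diagonal of $K$ plays no role. Its off-diagonal entries count only up to the level $\tau$, so close relatives are allowed. For Gaussian noise the exponent is $(1-o(1))S^2/8$, which cannot be improved even for independent samples.

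(b) Theorem~\ref{thm:lower} is a minimax lower bound when each individual has at most $d$ relatives. In the small-sample regime the two theorems place the transition at $d\asymp S\sqrt n$, with no logarithmic gap (Corollary~\ref{cor:phase}).

(c) Proposition~\ref{prop:fail} shows that SDP1 has no such guarantee.

The proof has three ingredients. The penalty $\lambda E_n$ equalizes the margins of the two clusters, and a deterministic inequality bounds the error by the deficits of these margins. Robust centering removes the row effects caused by unequal variances and by kinship. Finally, we show that clipping at the scale of the entrywise noise adds little bias and little variance.

\subsection{Prior results}

We improve the following theorem.

\begin{theorem}{\textnormal{\cite[Theorem 2.3]{Zhou24}}}\label{thm:zhou}
Let $\Z_j=H_gW_j$ for $j\in\MC_g$, where the $W_j$ are independent, mean-zero and isotropic, with independent coordinates of $\psi_2$-norm at most $C_0$. Put $\sigma_0=C_0\max_g\two{H_g}$ and $s^2=(\Delta^2/\sigma_0^2)\wedge(np\gamma^2/\sigma_0^4)$. Suppose that for some $\xi_0$ with $c/(nw_{\min})\le\xi_0< w_{\min}^2/16$ we have $s^2\ge C/\xi_0^2$ and
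\[
\textnormal{(A2)}\qquad \big|\fro{H_1}^2-\fro{H_2}^2\big|\le \xi_0\, n\Delta^2/3 .
\]
Then, with probability at least $1-2e^{-c_1n}-c_2/n^2$, a solution of SDP1 has error at most $\exp(-c_0s^2w_{\min}^4)$.
\end{theorem}

Remark 5.5 of \cite{Zhou24} conjectures that the bias controlled by (A2) is of lower order when the clusters are balanced. The later version \cite{ZhouMC} dispenses with (A2) for exactly balanced clusters by adding the constraint $\ip{E_n,Z}=0$.

\subsection{Related work}

Exponential error bounds for semidefinite clustering are due to Fei and Chen \cite{FC18} and to Giraud and Verzelen \cite{GV19}. The latter obtain $\exp(-cS^2)$ for the $k$-means relaxation, which has order $n^2$ constraints and needs a debiasing step \cite{Roy17} when the variances differ. Ndaoud \cite{Nda22} found the sharp exponent for two symmetric Gaussian components; see also \cite{AFW22}. The closest result is that of Chen and Yang \cite{CY26}. For i.i.d.\ isotropic Gaussian noise and unequal cluster sizes, they show that the $k$-means relaxation attains the exponent $S^2/8$ and that it is minimax. They also allow a growing number of clusters, which we do not.

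All these papers assume independent rows. To our knowledge, the bounds below are the first of this kind under unknown dependence between individuals. Methods that account for relatives are used in genetics \cite{CMT15}, and dependent rows with known labels are studied in \cite{HFSZ19}. Definition~\ref{def:A} is related to sparse plus low-rank decompositions \cite{CSPW11}, although we never estimate $K$.

Several of our tools are borrowed. An all-ones penalty for unknown cluster sizes appears in \cite{HWX16}. Bounding the error through margins follows the primal-dual analyses in \cite{FC20,CY26}, and the reduction to order statistics follows \cite{FC18,GV19,Zhou24}. The lower bound combines a Gaussian prior on the centers, as in \cite{Nda22}, with moment matching. Related lower bounds for a contaminated scalar mean are in \cite{CDRV21,KG24}.

\noindent{\bf Organization.}
Section~\ref{sec:theory} states the results. Section~\ref{sec:outline} derives Theorem~\ref{thm:main} from five lemmas, which are proved in Section~\ref{sec:lemmas}. The appendices contain the remaining proofs.

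\noindent{\bf Notation.}
We write $\two\cdot$ for the Euclidean and operator norms, $\fro\cdot$ for the Frobenius norm, and $\norm M_\infty$ for the largest absolute row sum of $M$. For symmetric $M$, $\two M\le\norm M_\infty$. The rows of $M$ indexed by $J$ form $M_J$. For a random variable $F$, $\norm F_{L_t}=(\E|F|^t)^{1/t}$ and $\norm F_{\psi_2}=\inf\{t>0:\E e^{F^2/t^2}\le2\}$. The letters $C,c$ denote positive absolute constants whose values may vary.

\section{Theory}\label{sec:theory}

\begin{definition}{\bf (Data generative process)}\label{def:model}
The stacked noise vector $(\Z_1^T,\dots,\Z_n^T)^T\in\R^{np}$ equals $HW$. Here $W$ has independent mean-zero coordinates with $\norm{W_k}_{\psi_2}\le2$, and $H$ is a deterministic matrix with
\[
HH^T\preceq I_n\otimes\Sigma
\]
for some nonzero positive semidefinite $p\times p$ matrix $\Sigma$. We put $\sigma^2=\two\Sigma$ and $r=\fro\Sigma^2/\sigma^4\le p$. The noise is called Gaussian if $W$ is standard normal.
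\end{definition}

Any other $\psi_2$-bound can be absorbed into $H$. The model of Theorem~\ref{thm:zhou} is the case of block-diagonal $H$, with $\Sigma=\sigma_0^2I_p/4$. Every jointly Gaussian noise matrix is covered, with $\Sigma=\sigma^2I_p$ and $\sigma^2$ the norm of its covariance.

\noindent{\bf Signal-to-noise ratio and relatedness.} We define
\begin{equation}\label{eq:snr}
S^2=\frac{\Delta^4}{\sigma^2\Delta^2+\sigma^4r/(nw)},\qquad
\kappa_\tau=\max_i\sum_{j\ne i}\big(|K_{ij}|\wedge\tau\big),\qquad
\tau_*=\Delta^2+\sigma^2\sqrt r+\sigma^2\log n .
\end{equation}
If each row of $K$ has at most $d$ nonzero off-diagonal entries, then $\kappa_\tau\le d\tau$, whatever their signs, sizes and positions.

\begin{theorem}\label{thm:main}
There are absolute constants $L,C,c>0$ such that the following holds. Let the noise be as in Definition~\ref{def:model}, let $0<\delta\le1/12$, and suppose that
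\begin{equation}\label{eq:cond}
wS^2\ge L/\delta^2\qquad\text{and}\qquad nw\ge L/\delta .
\end{equation}
\begin{enumerate}
\item[\textnormal{(a)}] {\bf (Sub-gaussian noise)} Let $\delta=1/12$ and $\tau\ge L(\Delta^2+\sigma^2\sqrt{r\log n}+\sigma^2\log n)$. Suppose that
\begin{equation}\label{eq:kin}
\kappa_\tau\le\delta\, nw\Delta^2/L .
\end{equation}
Then, with probability at least $1-C/n^2$, every solution of SDP2 satisfies
\[
\err(\hat Z)\le\exp(-cS^2).
\]
\item[\textnormal{(b)}] {\bf (Sharp exponent)} Let the noise be Gaussian, let $\tau\ge L\tau_*/(\delta\sqrt w)$, and suppose \eqref{eq:kin}. Then for each $\alpha\in(0,2]$, with probability at least $1-Cn^{-\alpha}/\alpha$, every solution satisfies
\[
\err(\hat Z)\le\exp\Big(-\frac{1-11\delta}{1+\alpha}\cdot\frac{S^2}{8}\Big).
\]
\item[\textnormal{(c)}] {\bf (Arbitrary kinship)} Let $\delta=1/12$ and $\tau=\infty$, and suppose $\tr\Sigma\le\delta\,nw\Delta^2/L$. Then, with probability at least $1-C/n^2$, every solution satisfies
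\[
\err(\hat Z)\le\exp(-cS^2)+Cw\Big(\frac{\tr\Sigma}{nw\Delta^2}\Big)^2 .
\]
\end{enumerate}
In \textnormal{(a)} and \textnormal{(b)}, if the bound is at most $1/n$, then $\hat Z=uu^T$ on the same event.
\end{theorem}

\begin{corollary}{\bf (Misclassification)}\label{cor:mis}
Let $\hat u$ be the vector of signs of a leading eigenvector of $\hat Z$. Then $\mis(\hat u)\le2\err(\hat Z)$, so the bounds above hold for $\mis(\hat u)/2$.
\end{corollary}

\noindent{\bf Comparison with Theorem~\ref{thm:zhou}.}
For independent individuals $\kappa_\tau=0$. We may then take $\tau=\infty$ and $\delta=1/12$, and SDP2 needs no tuning. In that model $S^2\ge c\,w_{\min}s^2$, and the hypotheses of Theorem~\ref{thm:zhou} force $nw_{\min}\ge cn^{2/3}$. They therefore imply \eqref{eq:cond} once $n$ and their constant $C$ are large. Part (a) lowers the requirement $s^2\ge Cw_{\min}^{-4}$ to $s^2\ge Cw_{\min}^{-2}$, improves the exponent by a factor of order at least $w_{\min}^{-3}$, and drops (A2). Part (b) gives the exponent $(1-o(1))S^2/8$ when $wS^2\to\infty$ and $nw\to\infty$. These are the conditions of \cite[Theorem 1]{CY26} for two clusters, but here the noise need not be independent, isotropic or identically distributed.

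\noindent{\bf How many relatives can be tolerated?}
Fix $\sigma$, and let $\mathcal P(\Delta,d)$ be the class of models such that:
\begin{itemize}
\item $w_{\min}\ge1/4$ and $\Delta\le\two\theta\le2\Delta$;
\item the columns of $\Z$ are i.i.d.\ $N(0,B)$, where $\sigma^2I_n/4\preceq B\preceq\sigma^2I_n$;
\item each row of $B$ has at most $d$ nonzero off-diagonal entries.
\end{itemize}
In this class $\Sigma=\sigma^2I_p$ and $K=pB$. Put
\[
\mathcal R(\Delta,d)=\inf_{\hat u}\sup_{\mathcal P(\Delta,d)}\E\mis(\hat u),\qquad
s_0^2=\frac{n\Delta^4}{\sigma^4p},\qquad
\chi=\frac{d}{s_0\sqrt n}=\frac{\sigma^2d\sqrt p}{n\Delta^2}.
\]

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c>0$ such that, if $p\ge n$, $\chi\ge C$ and $30\log n\le d\le n\wedge(cp/\log^2n)$, then
\[
\mathcal R(\Delta,d)\ge c\,\Big(1\wedge\frac{\sigma^2p}{n\Delta^2}\Big)^2\exp\big(-s_0^2\,e^{-c\chi^2}\big)-\frac C{n^3}.
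\]
\end{theorem}

\begin{corollary}{\bf (Phase transition)}\label{cor:phase}
Compute $S$ with $r=p$ and $w=3/16$, the least favorable value in $\mathcal P(\Delta,d)$. Let $n\to\infty$ with $n\Delta^2\le\sigma^2p$, $S\to\infty$ and $S^2\le8\log n$.
\begin{enumerate}
\item[\textnormal{(i)}] If $d=o(S\sqrt n)$, then $\mathcal R(\Delta,d)=\exp(-(1+o(1))S^2/8)$.
\item[\textnormal{(ii)}] If $d\le cS\sqrt n$, then eventually $\mathcal R(\Delta,d)\le\exp(-S^2/20)$.
\item[\textnormal{(iii)}] If $d/(S\sqrt n)\to\infty$, then $\mathcal R(\Delta,d)=\exp(-o(S^2))$. If $d\ge CS\sqrt{n\log S}$, then eventually $\mathcal R(\Delta,d)\ge c$.
\end{enumerate}
The upper bounds in \textnormal{(i)} and \textnormal{(ii)} are attained by SDP2.
\end{corollary}

When $n\Delta^2>\sigma^2p$, Theorem~\ref{thm:lower} with $\chi^2\ge C\log n$ shows that the polynomial term in Theorem~\ref{thm:main}(c) has the right order for comparable cluster sizes.

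\noindent{\bf The bias of SDP1.}
The input matrix does have to change.

\begin{proposition}\label{prop:fail}
Let $8\mid n$, $p=n^2$ and $w_1=w_2=1/2$. Consider either of two Gaussian models.
\begin{enumerate}
\item[\textnormal{(i)}] The rows are independent, with covariance $2I_p$ on $\MC_1$ and $I_p$ on $\MC_2$, and $\Delta^2=n$.
\item[\textnormal{(ii)}] All rows have covariance $I_p$, and $\Delta^2=n/4$. The cluster $\MC_1$ is split into pairs with cross-covariance $I_p/2$, and all other cross-covariances vanish.
\end{enumerate}
Then $S^2\asymp n$. With probability tending to one, every solution of SDP1 has error at least $1/45$, whereas SDP2, with the smallest $\tau$ allowed in Theorem~\ref{thm:main}\textnormal{(a)}, returns $uu^T$.
\end{proposition}

In (i) the total variances differ by $n\Delta^2$. Hence (A2) can be relaxed by at most a constant factor in Theorem~\ref{thm:zhou}, even for balanced clusters, contrary to the conjecture in \cite{Zhou24}. In (ii) assumption (A2) holds, and nobody has more than one relative.

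\section{Proof outline for Theorem~\ref{thm:main}}\label{sec:outline}

In this section and the next, $C$ and $c$ never depend on $L$, which is chosen last.

Let $\rho=\Pi u/2$. It equals $w_2$ on $\MC_1$ and $-w_1$ on $\MC_2$, so $|\rho_i|\le1$ and $\two\rho^2=nw$. The reference matrix of \cite{Zhou24} and its norm are
\[
R=\Delta^2\rho\rho^T,\qquad \lambda_*=\two R=nw\Delta^2 .
\]
Subtracting $w_1\mu^{(1)}+w_2\mu^{(2)}$ from each row of $X$ gives $\tilde X=\rho\theta^T+\Z$. Put
\[
G=\tilde X\tilde X^T,\qquad N=G-\E G=G-R-K,\qquad \Psi_{ij}=\psi(G_{ij})1_{i\ne j},\qquad V=\Psi-R .
\]
The scale of the noise is $b=(\sigma^2\lambda_*+\sigma^4r)^{1/2}$. By \eqref{eq:snr}, \eqref{eq:cond} and $S^2\le\Delta^2/\sigma^2$,
\begin{equation}\label{eq:scales}
b\sqrt{nw}=\frac{\lambda_*}S,\qquad b\sqrt n\le\frac{\delta\lambda_*}{\sqrt L},\qquad
\sigma^2n\le\frac{\delta^2\lambda_*}L,\qquad \sigma^2\sqrt n\le\frac{\delta b}{\sqrt L},\qquad \Delta^2\le\frac{\delta\lambda_*}L .
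\end{equation}
The first two lemmas are deterministic.

\begin{lemma}{\bf (Margin inequality)}\label{lem:margin}
Let $A$ be symmetric with $A\one=0$ and $\two{A-R}\le\delta\lambda_*/12$. Put $\xi_i=-u_i((A-R)u)_i/\lambda_*$. Then every solution of SDP2 satisfies
\[
\err(\hat Z)\le\frac8{\delta n}\sum_{i=1}^n(\xi_i-1+3\delta)_+ .
\]
\end{lemma}

\begin{lemma}{\bf (Effect of robust centering)}\label{lem:center}
Let $\nu_i=\#\{j\ne i:|G_{ij}|>\tau/2\}$. Suppose that for some $\eta\le1/6$,
\begin{equation}\label{eq:good}
1+\nu_i\le\eta n\qquad\text{and}\qquad|(\Psi\one)_i|\le n\tau/12\qquad\text{for all } i.
\end{equation}
Then the matrix of Definition~\ref{def:A} satisfies $A\one=0$, $\two{A-R}\le3\two V$ and
\[
|((A-R)u)_i|\le2|(V\rho)_i|+4\eta|(V\one)_i|+7\two V\qquad\text{for all } i .
\]
\end{lemma}

For $q\in[n]$ let $\mathcal S_q$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $q$ nonzero entries. Fix $\alpha\in(0,2]$ and put $t_q=(1+\alpha)q\log(2en/q)\in[1,6n]$. Define
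\[
\os z=\max_{q\in[n]}\ \max_{x\in\mathcal S_q}\frac{\ip{x,z}}{q\sqrt{\log(2en/q)}} .
\]
This is a norm on $\R^n$, and it depends only on the absolute values $|z_i|$.

\begin{lemma}{\bf (Order statistics)}\label{lem:order}
\textnormal{(i)} Suppose that $\PP(\ip{x,z}>\beta\sqrt{qt_q})\le Ce^{-t_q}$ for all $q$ and all $x\in\mathcal S_q$. Then $\os z\le\beta\sqrt{1+\alpha}$ with probability at least $1-C'n^{-\alpha}/\alpha$.

\textnormal{(ii)} If $\os z\le\beta\le h\le1$, then $\sum_i(|z_i|-h)_+\le2en\exp(-h^2/\beta^2)$. The sum is zero if the right side is at most one.
\end{lemma}

\begin{lemma}{\bf (Concentration of the Gram matrix)}\label{lem:noise}
Assume \eqref{eq:cond}. For $x,y\in\R^n$ and $1\le t\le6n$,
\begin{equation}\label{eq:bilinear}
\PP\big(|x^TNy|>Cb\two x\two y\sqrt t\big)\le4e^{-t},\qquad \PP\big(\two N>Cb\sqrt n\big)\le4e^{-n}.
\end{equation}
With probability at least $1-4/n^2$,
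\begin{equation}\label{eq:entry}
\max_{i,j}|N_{ij}|\le C\big(\Delta^2+\sigma^2\sqrt{r\log n}+\sigma^2\log n\big).
\end{equation}
If the noise is Gaussian and $x\perp\rho$, then for $1\le t\le6n$,
\begin{equation}\label{eq:sharp}
\PP\Big(x^TN\rho>\big(1+4\delta/\sqrt L\big)\two x\sqrt{2t}\;\lambda_*/S\Big)\le e^{-t}.
\end{equation}
\end{lemma}

\begin{lemma}{\bf (Bias and variance of clipping)}\label{lem:clip}
In the setting of Theorem~\ref{thm:main}\textnormal{(a)} or \textnormal{(b)}, we can write $V=N-\Gamma+D$ with symmetric $\Gamma$ and $D$ as follows. With probability at least $1-C/n^2$, \eqref{eq:good} holds with $\eta=2\delta w/L$, and
\[
\norm D_\infty\le C\delta\lambda_*/\sqrt L .
\]
In case \textnormal{(a)}, $\Gamma=0$. In case \textnormal{(b)}, \eqref{eq:bilinear} holds with $\Gamma$ in place of $N$, and for $x\in\mathcal S_q$,
\begin{equation}\label{eq:gamma}
\PP\Big(|x^T\Gamma\rho|>\frac{C\delta}L\cdot\frac{\lambda_*}S\sqrt{qt_q}\Big)\le e^{-t_q}.
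\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

{\bf Parts (a) and (b).} In part (a) take $\alpha=2$. By Lemmas~\ref{lem:noise} and~\ref{lem:clip} and by \eqref{eq:scales}, with probability at least $1-C/n^2$ condition \eqref{eq:good} holds and
\[
\two N+\two\Gamma+\norm D_\infty\le C\delta\lambda_*/\sqrt L .
\]
For large $L$, Lemma~\ref{lem:center} then shows that Lemma~\ref{lem:margin} applies.

Let $\Pi_\rho$ be the orthogonal projection onto $\rho^\perp$. Each coordinate of $N\rho-\Pi_\rho N\rho$ is at most $\two N$ in absolute value. Each coordinate of $D\rho$ and of $D\one$ is at most $\norm D_\infty$ in absolute value. So Lemma~\ref{lem:center} gives, for large $L$,
\begin{equation}\label{eq:z}
|\xi_i|\le\delta+z_i,\qquad
z_i:=\frac{2|(\Pi_\rho N\rho)_i|+2|(\Gamma\rho)_i|+4\eta|((N-\Gamma)\one)_i|}{\lambda_*}.
\end{equation}
Apply Lemma~\ref{lem:order}(i) to the three vectors that make up $z$, noting that $\two{\Pi_\rho x}\le\sqrt q$ for $x\in\mathcal S_q$. With probability at least $1-Cn^{-\alpha}/\alpha$ their norms $\os\cdot$ are bounded as follows.
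\begin{itemize}
\item The first is at most $C/S$ by \eqref{eq:bilinear}. In case (b) it is at most $(1+4\delta/\sqrt L)\sqrt{8(1+\alpha)}/S$ by \eqref{eq:sharp}.
\item The second is at most $C\delta/(LS)$ by \eqref{eq:gamma}.
\item The third is at most $C\eta b\sqrt n/\lambda_*=C\eta/(S\sqrt w)\le C\delta/(LS)$ by \eqref{eq:bilinear}.
\end{itemize}
Hence $\os z\le\beta$, where $\beta=C/S$ in case (a) and $\beta=(1+\delta)\sqrt{8(1+\alpha)}/S$ in case (b). Lemma~\ref{lem:margin} and Lemma~\ref{lem:order}(ii), with $h=1-4\delta$, give
\begin{equation}\label{eq:final}
\err(\hat Z)\le\frac{16e}\delta\exp\big(-(1-4\delta)^2/\beta^2\big).
\end{equation}
They also give $\err(\hat Z)=0$ if the right side is at most $1/n$. In case (a) the right side is at most $e^{-cS^2}$, because $S^2\ge L$. In case (b) we use $(1-4\delta)^2/(1+\delta)^2\ge1-10\delta$, together with $16e/\delta\le\exp(\delta S^2/24)$, which follows from \eqref{eq:cond}.

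{\bf Part (c).} Since $\tau=\infty$, \eqref{eq:good} holds with $\eta=1/n$. We have $V=N+K+D$, where $D$ is diagonal with $D_{ii}=-R_{ii}-N_{ii}-K_{ii}$. Since $\E W_k^2\le3$, we get $x^TKx=\E\two{\Z^Tx}^2\le3\two x^2\tr\Sigma$. So $\two K\le3\tr\Sigma\le3\delta\lambda_*/L$, and $\eta|(K\one)_i|\le\two K$. The argument for \eqref{eq:z}, with $\Gamma=0$, now gives $|\xi_i|\le\delta+z_i+2|(K\rho)_i|/\lambda_*$ and $\os z\le C/S$. As $(y-\delta)_+\le y^2/(4\delta)$,
\[
\sum_i(\xi_i-1+3\delta)_+\le\sum_i(z_i-1+5\delta)_++\frac{\two K^2\,nw}{\delta\lambda_*^2}.
\]
Lemma~\ref{lem:margin} and Lemma~\ref{lem:order}(ii) complete the proof. \qed

\section{Proof of key lemmas for Theorem~\ref{thm:main}}\label{sec:lemmas}

Throughout, $\varphi(x)=x-\psi(x)$. Both $\varphi$ and $\psi$ are odd and $1$-Lipschitz.

\subsection{Proof of Lemma~\ref{lem:margin}}

Let $\zeta=\two{A-R}/\lambda_*\le\delta/12$. By Weyl's inequality, $\lambda=(1-\delta')\lambda_*/n$ with $|\delta'-\delta|\le\zeta$. Define
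\[
M_{ij}=u_iu_j(A_{ij}+\lambda),\qquad M^0_{ij}=u_iu_j(R_{ij}+\lambda),\qquad m=M\one,\qquad m^0=M^0\one .
\]
With $\bar u=w_1-w_2$ we have $Ru=\lambda_*(u-\bar u\one)$. Therefore
\begin{equation}\label{eq:margins}
m_i^0=\lambda_*(1-\delta'\bar uu_i)\ge(1-2\delta)\lambda_*,\qquad m_i=m_i^0-\lambda_*\xi_i .
\end{equation}
Let $\tilde m_i=m_i\vee\delta\lambda_*$. We claim that
\begin{equation}\label{eq:gap}
x^T(\diag(\tilde m)-M)x\ge\tfrac12\delta\lambda_*\two x^2\qquad\text{for all }x\perp\one .
\end{equation}
Write $x=a\hat\rho+x'$, where $\hat\rho=\rho/\two\rho$ and $x'$ sums to zero on each cluster. The matrix $M^0$ is constant on each of its four blocks, so $M^0x'=0$ and $\diag(m^0)\hat\rho\perp x'$. Its entries between the clusters equal $w\Delta^2-\lambda=\delta'\lambda_*/n$. Hence
\[
\hat\rho^T(\diag(m^0)-M^0)\hat\rho=\sum_{i<j}M^0_{ij}(\hat\rho_i-\hat\rho_j)^2=n^2w\cdot\frac{\delta'\lambda_*}n\cdot\frac1{nw}=\delta'\lambda_* .
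\]
Let $g=\tilde m-m^0$. By \eqref{eq:margins}, $|g_i|\le\lambda_*|\xi_i|$. Since $(A-R)u=2(A-R)\rho$,
\[
\two{\diag(g)\hat\rho}\le\two{(A-R)u}/\two\rho\le2\zeta\lambda_* .
\]
It follows that
\begin{align*}
x^T(\diag(\tilde m)-M^0)x&=a^2\big(\delta'\lambda_*+\hat\rho^T\diag(g)\hat\rho\big)+2a\,\hat\rho^T\diag(g)x'+\sum_i\tilde m_i(x'_i)^2\\
&\ge\lambda_*\big[(\delta-3\zeta)a^2-4\zeta|a|\two{x'}+\delta\two{x'}^2\big]\ \ge\ (\delta-5\zeta)\lambda_*\two x^2 .
\end{align*}
As $\two{M-M^0}=\zeta\lambda_*$, this proves \eqref{eq:gap}.

Choose unit vectors $y_i$ with $\ip{y_i,y_j}=u_iu_j\hat Z_{ij}$. Let $\bar y$ be their mean and let $T$ be the Gram matrix of the vectors $y_i-\bar y$. Then $T\succeq0$, $T\one=0$, $T_{ii}\le4$ and
\[
\tr T=\frac1n\sum_{i,j}(1-\ip{y_i,y_j})=n\err(\hat Z).
\]
Because $(\diag(m)-M)\one=0$ and $\hat Z$ is optimal,
\[
\ip{\diag(m)-M,T}=\sum_{i,j}M_{ij}(1-\ip{y_i,y_j})=\ip{A+\lambda E_n,uu^T-\hat Z}\le0 .
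\]
Combining this with \eqref{eq:gap} and \eqref{eq:margins} gives
\[
\tfrac12\delta\lambda_*\tr T\le\ip{\diag(\tilde m)-M,T}\le4\sum_i(\delta\lambda_*-m_i)_+\le4\lambda_*\sum_i(\xi_i-1+3\delta)_+ ,
\]
which is the assertion. \qed

\subsection{Proof of Lemma~\ref{lem:center}}

The difference $\ip{X_i,X_j}-G_{ij}$ has the form $a_i+a_j$. So $A=A(e)$, where $A(e)_{ij}=\psi(G_{ij}-e_i-e_j)1_{i\ne j}$ and $e$ minimizes $\sum_{i<j}h_\tau(G_{ij}-e_i-e_j)$. The minimizers are exactly the solutions of $A(e)\one=0$. They all give the same matrix: each convex summand must be affine on the segment between two minimizers, so its $\psi$-value is the same at both ends. It is therefore enough to study one minimizer.

Define $P=P(e)$ by $A(e)=\Psi-e\one^T-\one e^T+P$. Then $P_{ii}=2e_i$, and $P_{ij}=\varphi(G_{ij})-\varphi(G_{ij}-e_i-e_j)$ for $i\ne j$. The equation $A(e)\one=0$ reads
\begin{equation}\label{eq:fixed}
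(nI_n+E_n)e=\Psi\one+P\one .
\end{equation}
Let $O_{ij}=1$ if $i=j$ or $|G_{ij}|>\tau/2$, and $O_{ij}=0$ otherwise. Then $\norm O_\infty\le\eta n$. If $\max_i|e_i|\le\tau/4$, then
\begin{equation}\label{eq:P}
|P_{ij}|\le(|e_i|+|e_j|)O_{ij}.
\end{equation}
We have $(nI_n+E_n)^{-1}=n^{-1}(I_n-E_n/(2n))$, whose absolute row sums are at most $3/(2n)$. Let $\tau<\infty$. By \eqref{eq:good} and \eqref{eq:P}, the continuous map $e\mapsto(nI_n+E_n)^{-1}(\Psi\one+P(e)\one)$ sends the cube $[-\tau/4,\tau/4]^n$ into itself, since $\frac32(\tau/12+\eta\tau/2)\le\tau/4$. By Brouwer's theorem, some $e$ satisfies both \eqref{eq:fixed} and \eqref{eq:P}. If $\tau=\infty$, every minimizer does. Fix such an $e$.

By \eqref{eq:P}, $\two{P\one}\le2\eta n\two e\le n\two e/3$. Also $\Psi\one=V\one$. So \eqref{eq:fixed} gives
\[
\sqrt n\two e\le\tfrac32\two V,\qquad\text{and hence}\qquad \two P\le\fro P\le2\sqrt{\eta n}\two e\le2\two V .
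\]
Since $A\one=R\one=0$, we have $A-R=\Pi(V+P)\Pi$, and so $\two{A-R}\le3\two V$.

Let $\pi_i=\sum_j|P_{ij}|$. By \eqref{eq:P} and Cauchy--Schwarz, $\pi_i\le\eta n|e_i|+\sqrt{\eta n}\two e\le\eta n|e_i|+\two V$. By \eqref{eq:fixed}, $n|e_i|\le|(V\one)_i|+\pi_i+\frac32\two V$. Together these give
\[
\pi_i\le2\eta|(V\one)_i|+2\two V .
\]
Finally, $(A-R)u=2\Pi(V+P)\rho$ and $|(P\rho)_i|\le\pi_i$. The projection $\Pi$ changes each coordinate of $2(V+P)\rho$ by at most $2\two{V+P}\sqrt w\le3\two V$. Adding these bounds proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:order}}

(i) We have $|\mathcal S_q|\le(2en/q)^q$ and $q\log(2en/q)\ge\log(2en)+(q-1)\log2$. By the union bound, the failure probability is at most $C\sum_q(2en/q)^{-\alpha q}\le Cn^{-\alpha}/(1-2^{-\alpha})$.

(ii) Let $q=\#\{i:|z_i|>h\}$. Suppose $q\ge1$ and put $y=\log(2en/q)$. The $q$ largest $|z_i|$ sum to more than $hq$ and to at most $\beta q\sqrt y$. Hence $y>h^2/\beta^2\ge1$, that is, $q<2en\exp(-h^2/\beta^2)$. This proves the last claim. The sum is at most $\beta q\sqrt y=2en\beta\sqrt ye^{-y}$, and $\sqrt ye^{-y}$ decreases for $y\ge1$. \qed

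\subsection{Proof of Lemma~\ref{lem:noise}}

Let $T=(xy^T+yx^T)/2$ and $v=\ip{x,\rho}y+\ip{y,\rho}x$. Then
\begin{equation}\label{eq:chaos}
x^TNy=W^TQW-\E W^TQW+\ip{\ell,W},\qquad Q=H^T(T\otimes I_p)H,\quad \ell=H^T(v\otimes\theta).
\end{equation}
Since $HH^T\preceq I_n\otimes\Sigma$, we can write $H=(I_n\otimes\Sigma^{1/2})U$ with $\two U\le1$. So $Q=U^T(T\otimes\Sigma)U$, and
\begin{equation}\label{eq:Q}
\two Q\le\sigma^2\two x\two y,\qquad 2\fro Q^2\le\sigma^4r\big(\two x^2\two y^2+\ip{x,y}^2\big),\qquad\two\ell\le\sigma\Delta\two v .
\end{equation}
The Hanson--Wright inequality \cite{RV13} and Hoeffding's inequality \cite{Ver18} bound \eqref{eq:chaos} in absolute value by
\[
C\big((\fro Q+\two\ell)\sqrt t+\two Q\,t\big)
\]
with probability at least $1-4e^{-t}$. Now $\Delta\two v\le2\sqrt{\lambda_*}\two x\two y$, and $\sigma^2\sqrt t\le Cb$ for $t\le6n$ by \eqref{eq:scales}. This proves the first bound in \eqref{eq:bilinear}. The second follows by taking $t=4n$ on a $1/4$-net of the unit sphere with at most $9^n$ points.

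For \eqref{eq:entry}, let $x,y$ be coordinate vectors, so that $\two v\le2$. Take $t=4\log n$ and use $2\sigma\Delta\sqrt t\le\Delta^2+\sigma^2t$.

For Gaussian noise we diagonalize $Q$. Then \eqref{eq:chaos} has the law of
\begin{equation}\label{eq:diag}
F=\sum_k\big[a_k(g_k^2-1)+l_kg_k\big],\qquad |a_k|\le\two Q,\qquad \operatorname{Var}F=\sum_k(2a_k^2+l_k^2)=2\fro Q^2+\two\ell^2,
\end{equation}
with independent standard normal $g_k$. For $s>0$ with $2s\two Q<1$,
\[
\log\E e^{sF}=\sum_k\Big[-sa_k-\frac12\log(1-2sa_k)+\frac{s^2l_k^2}{2(1-2sa_k)}\Big]\le\frac{s^2\operatorname{Var}F}{2(1-2s\two Q)} .
\]
Chernoff's bound gives $\PP(F>\sqrt{2t\operatorname{Var}F}+2\two Qt)\le e^{-t}$. If $y=\rho\perp x$, then \eqref{eq:Q} gives $\operatorname{Var}F\le\two x^2\,nw\,b^2$ and $\two Q\le\sigma^2\two x\sqrt{nw}$. Now \eqref{eq:sharp} follows from \eqref{eq:scales}. \qed

\subsection{Proof of Lemma~\ref{lem:clip}}

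We use three elementary facts:
\begin{gather*}
|\psi(x+y)-\psi(x)|\le2(|y|\wedge\tau),\qquad|\psi(x+y)|\le|x|+(|y|\wedge\tau),\\
\#\{j\ne i:|K_{ij}|>\tau/4\}\le4\kappa_\tau/\tau .
\end{gather*}
In both cases we will have $D_{ii}=-R_{ii}-N_{ii}$. Thus $|D_{ii}|\le\Delta^2+\two N\le C\delta\lambda_*/\sqrt L$ for all $i$, with probability at least $1-4e^{-n}$. Also $1\le\delta nw/L$. So for the first part of \eqref{eq:good} it suffices to show $\nu_i\le\delta nw/L$.

{\bf Case (a).} Put $\Gamma=0$ and $D=V-N$. On the event \eqref{eq:entry}, for large $L$, we have $|R_{ij}+N_{ij}|\le\tau/24$ for all $i,j$. The three facts and \eqref{eq:kin} then give
\[
\sum_{j\ne i}|D_{ij}|\le2\kappa_\tau\le\frac{2\delta\lambda_*}L,\qquad
|(\Psi\one)_i|\le\frac{n\tau}{24}+\kappa_\tau\le\frac{n\tau}{12},\qquad
\nu_i\le\frac{4\kappa_\tau}\tau\le\frac{4\delta nw}{L^2}.
\]

{\bf Case (b).} Let $\Phi_{ij}=\varphi(G_{ij})1_{i\ne j}$, $\Gamma=\Phi-\E\Phi$ and $D=V-N+\Gamma$. For $i\ne j$, the entry $D_{ij}=\E\psi(G_{ij})-R_{ij}$ is deterministic. The assumptions on $\tau$ and $\kappa_\tau$ give
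\begin{equation}\label{eq:tau}
\tau_*^2/\tau^2\le\delta^2w/L^2,\qquad\kappa_\tau/\tau\le\delta^2nw/L^2 .
\end{equation}

\emph{Step 1: the bias.} Fix $i\ne j$ and represent $N_{ij}$ by $F$ as in \eqref{eq:diag}. Then $|a_k|\le\sigma^2$ and $v:=\operatorname{Var}F\le\sigma^4r+4\sigma^2\Delta^2\le C\tau_*^2$. Gaussian integration by parts gives $\E Ff(F)=\E Tf'(F)$ for $C^1$ functions $f$ with bounded derivative, where
\[
T=\sum_k(a_kg_k+l_k)(2a_kg_k+l_k),\qquad\E T=v,\qquad\operatorname{Var}T=\sum_k(8a_k^4+9a_k^2l_k^2)\le9\sigma^4v .
\]
Let $g$ be standard normal. For $1$-Lipschitz $h$, Stein's equation $f'(x)-xf(x)=h(x)-\E h(g)$ has a $C^1$ solution with $|f'|\le1$ \cite[Chapter 3]{NP12}. Apply it at $F/\sqrt v$ and rescale. For every $1$-Lipschitz $h$ this gives
\[
|\E h(F)-\E h(\sqrt vg)|\le\E|T-v|/\sqrt v\le3\sigma^2 ;
\]
the conclusion is trivial if $v=0$. Next, $\E\varphi(\sqrt vg)=0$, the derivative $\varphi'$ vanishes on $(-\tau,\tau)$, and $|R_{ij}|\le\tau/2$. Hence
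\[
|\E\psi(R_{ij}+\sqrt vg)-R_{ij}|=|\E\varphi(R_{ij}+\sqrt vg)|\le|R_{ij}|\,\PP(\sqrt v|g|\ge\tau/2)\le4|R_{ij}|v/\tau^2 .
\]
We conclude that
\[
|D_{ij}|\le2(|K_{ij}|\wedge\tau)+3\sigma^2+C|R_{ij}|\tau_*^2/\tau^2 .
\]
Since $\sum_j|R_{ij}|\le2\lambda_*$, the bound on $\norm D_\infty$ follows from \eqref{eq:kin}, \eqref{eq:scales} and \eqref{eq:tau}.

\emph{Step 2: few entries are clipped.} We claim that for $|J|=q$ and $1\le t\le6q\log(2en/q)$,
\begin{equation}\label{eq:rows}
\big\lVert\fro{N_J}\big\rVert_{L_t}\le C\tau_*\sqrt{nq}.
\end{equation}
Note that $t\le11n$. By Gaussian concentration, the length of a centered Gaussian vector with covariance $\Omega$ has $L_t$-norm at most $\sqrt{\tr\Omega}+C\sqrt{t\two\Omega}$. We have
\[
N=(\Z\Z^T-K)+\rho(\Z\theta)^T+(\Z\theta)\rho^T .
\]
The vector $\Z\theta$ has covariance at most $\sigma^2\Delta^2I_n$. So the last two terms contribute at most $C\sigma\Delta\sqrt n(\sqrt q+\sqrt t)$ to the left side of \eqref{eq:rows}.

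For the first term, let $\Z'$ be an independent copy of $\Z$. Then $U=(\Z+\Z')/\sqrt2$ and $U'=(\Z-\Z')/\sqrt2$ are independent copies of $\Z$, and
\[
\Z\Z^T-K=\E\big[U(U')^T+U'U^T\mid\Z\big].
\]
By Jensen's inequality, the contribution is at most twice the $L_t$-norm of $\fro{U_J(U')^T}$. Given $U$, the matrix $U_J(U')^T$ is Gaussian. Its covariance has trace at most $n\fro{U_J\Sigma^{1/2}}^2$ and norm at most $\fro{U_J\Sigma^{1/2}}^2$. In turn, $U_J\Sigma^{1/2}$ has covariance at most $I_q\otimes\Sigma^2$. So the contribution is at most $C\sigma^2\sqrt n(\sqrt{qr}+\sqrt t)$. As $t\le Cq\log n$, this proves \eqref{eq:rows}.

We have $|R_{ij}|\le\tau/8$. So $|G_{ij}|>\tau/2$ forces $|K_{ij}|>\tau/4$ or $|N_{ij}|>\tau/8$, and
\begin{equation}\label{eq:count}
\sum_{i\in J}\nu_i\le4q\kappa_\tau/\tau+64\fro{N_J}^2/\tau^2 .
\end{equation}
Take $q=1$ and $t=4\log n$ in \eqref{eq:rows}. By Markov's inequality, with probability at least $1-n^{-3}$ every row of $N$ has length at most $C\tau_*\sqrt n$. On this event, $\nu_i\le C\delta^2nw/L^2$ by \eqref{eq:tau}, and $|(\Psi\one)_i|\le n\Delta^2+Cn\tau_*+\kappa_\tau\le n\tau/12$. This proves \eqref{eq:good}.

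\emph{Step 3: the fluctuations.} We use the Maurey--Pisier inequality \cite{Pis86} in the following form. For locally Lipschitz $f$, standard normal $W$ and $t\ge1$,
\[
\norm{f(W)-\E f(W)}_{L_t}\le C\sqrt t\,\big\lVert\two{\nabla f(W)}\big\rVert_{L_t}.
\]
Take $f=x^T\Phi y$, and let $M_{ij}=x_iy_j1\{i\ne j,\ |G_{ij}|>\tau\}$. Almost everywhere, $\nabla f$ is $H^T$ applied to the stacked rows of $(M+M^T)\tilde X$. Hence
\[
\two{\nabla f}\le\fro{(M+M^T)\tilde X\Sigma^{1/2}}\le2\fro M\two{\tilde X\Sigma^{1/2}} .
\]
The covariance of $\Z\Sigma^{1/2}$ is dominated by that of $\mathsf G\Sigma$, where $\mathsf G$ is a standard normal $n\times p$ matrix. By Jensen's inequality, the moments of its operator norm are dominated too. Chevet's inequality $\E\two{\mathsf G\Sigma}\le C(\sqrt n\two\Sigma+\fro\Sigma)$ and Gaussian concentration \cite{Ver18} give, for $t\le6n$,
\[
\big\lVert\two{\tilde X\Sigma^{1/2}}\big\rVert_{L_{2t}}\le\sigma\sqrt{\lambda_*}+C\sigma^2(\sqrt n+\sqrt r+\sqrt t)\le Cb .
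\]
By Cauchy--Schwarz,
\[
\norm{x^T\Gamma y}_{L_t}\le Cb\sqrt t\,\big\lVert\fro M\big\rVert_{L_{2t}} .
\]
Always $\fro M\le\two x\two y$. So Markov's inequality and the net argument above give \eqref{eq:bilinear} for $\Gamma$.

Finally, let $y=\rho$ and let $x\in\mathcal S_q$ have support $J$. Then $\fro M^2\le\sum_{i\in J}\nu_i$. By \eqref{eq:tau}, \eqref{eq:rows} and \eqref{eq:count}, the $L_{2t_q}$-norm of $\fro M$ is at most $C\delta\sqrt{qnw}/L$. Since $b\sqrt{nw}=\lambda_*/S$, Markov's inequality gives \eqref{eq:gamma}. \qed

\section{Conclusion}

With a suitable input matrix, the max-cut relaxation attains the minimax exponent for unbalanced populations with unequal covariances and unknown relatives. In the setting of Corollary~\ref{cor:phase}, it keeps an exponent of order $S^2$ for as many relatives as any method can, up to a constant factor.

The results have limits. When relatives are present, choosing $\tau$ requires upper bounds on $\sigma$, $r$ and $\Delta$. The sharp constant is proved only for Gaussian noise. The noise level $\sigma^2$ bounds the joint covariance, so it grows with the size of a strongly correlated family. Lastly, we do not know whether the exponent $s_0^2e^{-c\chi^2}$ of Theorem~\ref{thm:lower} has the right form for large $\chi$.

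\appendix

\section{Proof of Theorem~\ref{thm:lower}}

Auxiliary symbols in the appendices are local. The idea is to choose a sparse kinship matrix that makes each Gram entry almost symmetric in law.

\begin{lemma}{\bf (Moment matching)}\label{lem:moment}
Let $0<\epsilon\le1$, let $m\ge1$ be an integer, and let $0<a\le\epsilon/\sqrt{24m}$. There is a probability measure $\nu$ on $[-\sqrt m,\sqrt m]$ with mean zero, variance at most $\epsilon m$ and $\nu(\{a\})\ge1-\epsilon$, such that the density $f$ of $\nu*N(0,1)$ satisfies
\[
\mathsf H^2:=\int\big(\sqrt{f(x)}-\sqrt{f(-x)}\big)^2dx\le17\,\epsilon^22^{-m}.
\]
\end{lemma}

\begin{proof}
Put $l=\sqrt{m/6}$, so that $a\le\epsilon l/(2m)$. Let $P$ be an odd polynomial of degree at most $m$ with $|P|\le1$ on $[-l,l]$. Bernstein's inequality $|P'(x)|\le m/\sqrt{l^2-x^2}$ gives $|P(a)|\le2ma/l\le\epsilon$. By the Hahn--Banach and Riesz theorems, some signed measure on $[-l,l]$ of total variation at most $\epsilon$ integrates every such $P$ to $-P(a)$. Add its positive part to the reflection of its negative part. This gives a positive measure $\nu'$ of mass $\epsilon'\le\epsilon$ with the same property.

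Let $\nu=(\delta_a+\nu')/(1+\epsilon')$. Its moments $M_k$ vanish for odd $k\le m$, and $|M_k|\le a^k+\epsilon l^k\le2\epsilon l^k$ for all $k\ge1$. Let $\phi$ be the standard normal density. As $\nu(\{a\})\ge1/2$, we have $f(x)+f(-x)\ge e^{-a^2/2}\phi(x)$. Expanding in Hermite polynomials,
\[
\mathsf H^2\le e^{a^2/2}\int\frac{(f(x)-f(-x))^2}{\phi(x)}dx=e^{a^2/2}\sum_{k\text{ odd}}\frac{4M_k^2}{k!}\le17\epsilon^2\sum_{k>m}\Big(\frac{el^2}k\Big)^k\le17\epsilon^22^{-m}.\qedhere
\]
\end{proof}

\noindent{\bf The prior.} By scaling, let $\sigma^2=4$. We may assume that $n$ exceeds an absolute constant, since otherwise the bound is negative. Put
\[
\beta=\frac{\Delta^2}{2p},\qquad h=\frac1{3\sqrt p},\qquad a=\frac\beta h,\qquad\epsilon=\frac d{2n},\qquad m=\Big\lfloor\frac{\chi^2}{3456}\Big\rfloor\wedge\lceil\log_2n\rceil .
\]
Then $\epsilon/a=\chi/12$, so Lemma~\ref{lem:moment} provides a measure $\nu$. We have $4n\epsilon^2=\chi^2s_0^2\le n$. For $\chi\ge C$ it follows that
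\begin{equation}\label{eq:hell}
\mathsf H^2\le1,\qquad 2n\mathsf H^2\le9+s_0^2e^{-c\chi^2}.
\end{equation}
Let
\[
k=\Big\lfloor\frac n{512}\Big(1\wedge\frac{\sigma^2p}{n\Delta^2}\Big)^2\Big\rfloor .
\]
Then $\beta\sqrt{2kn}\le1/8$. Also $k\ge1$, because $n(\sigma^2p/(n\Delta^2))^2=\chi^2np/d^2\ge\chi^2$.

Fix the labels $u_j$, $j>k$, as evenly as possible, so that $w_{\min}\ge1/4$. Draw the following independently:
\begin{itemize}
\item uniform signs $u_1,\dots,u_k$;
\item $\vartheta\sim N(0,\beta I_p)$, and set $\mu^{(1)}=\vartheta=-\mu^{(2)}$;
\item diagonal entries $B_{ii}$, uniform on $[2,3]$;
\item $y_{ij}=y_{ji}\sim\nu$ for each pair $i\ne j$ that meets $[k]$.
\end{itemize}
For the other pairs put $y_{ij}=a$. Set $B_{ij}=hu_iu_j(y_{ij}-a)$ for $i\ne j$, and let $\mathcal E=\{\two{\offd(B)}\le1/4\}$, where $\offd$ sets the diagonal to zero. On $\mathcal E$ we have $I_n\preceq B\preceq4I_n$, and we generate $X$ from the model.

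After conjugation by $\diag(u)$, the matrix $\offd(B)$ is the sum of two matrices. The first is deterministic, with Frobenius norm at most $\beta\sqrt{2kn}\le1/8$. The second has independent mean-zero entries above the diagonal, bounded by $h\sqrt m$ and with variance at most $h^2\epsilon m$. The matrix Bernstein inequality \cite{Ver18} gives
\[
\PP(\mathcal E^c)\le2n\exp\Big(-c'\min\Big\{\frac p{d\log n},\sqrt{\frac p{\log n}}\Big\}\Big)\le n^{-3}.
\]
By Chernoff's bound, some row of $\offd(B)$ has more than $d$ nonzero entries with probability at most $ne^{-d/6}\le n^{-4}$. Also $2\two\vartheta\notin[\Delta,2\Delta]$ with probability at most $2e^{-cp}$.

Given an estimator $\hat u$, let $\tilde u=\pm\hat u$ agree with at least half of the fixed labels. Then $-\tilde u$ makes at least $(n-k)/2\ge k$ errors. So $n\mis(\hat u)\ge\#\{i\le k:\tilde u_i\ne u_i\}$, and
\begin{equation}\label{eq:assouad}
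\sup_{\mathcal P(\Delta,d)}\E\mis(\hat u)\ge\frac1n\sum_{i\le k}\PP(\tilde u_i\ne u_i,\ \mathcal E)-\frac C{n^3}.
\end{equation}

\noindent{\bf Testing one label.} Fix $i\le k$ and integrate out $\vartheta$. The columns of $X$ become i.i.d.\ $N(0,\Omega)$ with $\Omega=B+\beta uu^T$. Thus $\Omega_{ij}=hu_iu_jy_{ij}$ for $j\ne i$. Let $\omega=(\Omega_{ij})_{j\ne i}$, and let the subscript $-i$ denote deletion of individual $i$. The law of $X_{-i}$ does not involve $u_i$, $(y_{ij})_j$ or $B_{ii}$. Given $X_{-i}$ and the parameters,
\[
X_i\sim N(\Lambda\omega,\,vI_p),\qquad\Lambda=X_{-i}^T\Omega_{-i}^{-1},\qquad v=B_{ii}+\beta-\omega^T\Omega_{-i}^{-1}\omega .
\]
On $\mathcal E$ we have $\Omega_{-i}\succeq I$ and $\two\omega\le1/4+\beta\sqrt n\le1/2$, so $|v-B_{ii}|\le1/4$. The event $\mathcal E$ does not depend on $B_{ii}$. Hence, given everything except $B_{ii}$ and $X_i$, the variance $v$ is uniform on a unit interval that contains $[9/4,11/4]$.

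Let $\PP'$ be the modified experiment in which $v$ is drawn independently and uniformly from $[9/4,11/4]$. It is well defined on the larger event $\mathcal E_i=\{\two{\offd(B_{-i})}\le1/4\}$. Put $\mathcal E_i'=\mathcal E_i\cap\{\two\Lambda\le1/h\}$. Then
\begin{equation}\label{eq:modify}
2\,\PP(\tilde u_i\ne u_i,\ \mathcal E)\ge\PP'(\tilde u_i\ne u_i,\ \mathcal E)\ge\PP'(\tilde u_i\ne u_i,\ \mathcal E_i')-n^{-3}.
\end{equation}
On $\mathcal E_i$, $\two\Lambda$ is at most the norm of the standard normal matrix $\Omega_{-i}^{-1/2}X_{-i}$. That norm exceeds $3\sqrt p$ with probability at most $e^{-p/2}$. So $\PP'(\mathcal E_i')\ge1/2$.

Under $\PP'$, condition on $v$, on $X_{-i}$ and on all parameters not involving $i$, and suppose that $\mathcal E_i'$ holds. Let $\zeta_j=u_iy_{ij}+g_j$ for $j\ne i$, with new standard normal variables $g_j$. With a further standard normal vector $g'$, the observation $X_i$ can be generated as
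\[
h\Lambda\,(u_j\zeta_j)_{j\ne i}+(vI_p-h^2\Lambda\Lambda^T)^{1/2}g' .
\]
So $\tilde u_i$ is a randomized test based on $\zeta$. The coordinates of $\zeta$ are i.i.d., with density $f(x)$ if $u_i=1$ and $f(-x)$ if $u_i=-1$. For any two densities, Cauchy--Schwarz gives $\int f_1\wedge f_2\ge\frac12(\int\sqrt{f_1f_2})^2$. The conditional error probability is therefore at least
\[
\tfrac14(1-\mathsf H^2/2)^{2n}\ge\tfrac14e^{-2n\mathsf H^2}.
\]
Combining this with \eqref{eq:hell}, \eqref{eq:assouad} and \eqref{eq:modify} proves the theorem. \qed

\section{Additional proofs for Section~\ref{sec:theory}}

\subsection{Proof of Corollary~\ref{cor:mis}}

Let $\epsilon=\err(\hat Z)$; we may assume $\epsilon\le1/2$. We have $u^T\hat Zu/n=n(1-\epsilon)$ and $\tr\hat Z=n$. So every eigenvalue other than the first is at most $n\epsilon$. Let $\omega$ be the angle between $u$ and the leading eigenvector. Then $1-\epsilon\le\cos^2\omega+\epsilon\sin^2\omega$, whence $\sin^2\omega\le2\epsilon$. Orient the eigenvector to have nonnegative inner product with $u$. The squared distance from $u$ to its projection on the eigenvector is $n\sin^2\omega$, and each wrong sign contributes at least one to it. \qed

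\subsection{Proof of Corollary~\ref{cor:phase}}

The assumption $n\Delta^2\le\sigma^2p$ gives $S\asymp s_0$ and $s_0^2\le p/n$. Hence $\chi\asymp d/(S\sqrt n)$ and eventually $p\ge n$. Also $\Delta^2=\sigma^2s_0\sqrt{p/n}=o(\sigma^2\sqrt p)$.

Take $\tau=10L\sigma^2\sqrt p/\delta$. For large $n$, Theorem~\ref{thm:main}(b) applies to every model in $\mathcal P(\Delta,d)$ provided that $\delta^2\ge C(\chi+S^{-2}+n^{-1})$. The SNR of each such model is at least $S^2$. Put $x=(1-11\delta)S^2/8\le\log n$, and apply the theorem with $\alpha=j\delta$ for $1\le j\le\lceil1/\delta\rceil$. Using $1/(1+\alpha)\ge1-\alpha$ and $n^{-\alpha}\le e^{-\alpha x}$, we obtain
\[
\E\err(\hat Z)\le e^{-(1-\delta)x}+\frac C\delta\sum_{1\le j<\lceil1/\delta\rceil}e^{-j\delta x}\,e^{-(1-(j+1)\delta)x}+\frac Cn\le\frac C{\delta^2}\exp\Big(-(1-12\delta)\frac{S^2}8\Big).
\]
By Corollary~\ref{cor:mis}, the choice $\delta=1/24$ proves (ii). If $\chi\to0$, we may let $\delta\to0$ with $\delta^{-2}\le S^2$. This gives the upper bound in (i).

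For the lower bound in (i) we use \cite[Theorem 2]{CY26}. It concerns i.i.d.\ $N(0,\sigma^2I_p)$ noise, separation in $[\Delta,2\Delta]$, and cluster sizes within $h$ of comparable prescribed values. It states that the minimax risk is at least $\exp(-(1+o(1))S^2/8)$, with $S$ computed from those values, whenever $S\to\infty$ and $h^2/(nS^2)\to\infty$. Take $h=\lceil n^{3/4}\rceil$ and the smaller prescribed size $\lceil n/4\rceil+h$. That class is contained in $\mathcal P(\Delta,0)$.

For (iii), the risk is nondecreasing in $d$, so we may reduce $d$ until $\chi\le\log n$. Theorem~\ref{thm:lower} then applies and gives $\mathcal R(\Delta,d)\ge c\exp(-s_0^2e^{-c\chi^2})-Cn^{-3}$. As $s_0^2\asymp S^2=O(\log n)$, both claims follow. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}

Both models satisfy Definition~\ref{def:model} with $\Sigma=2I_p$, so $S^2\asymp n$. Also $\kappa_\tau\le\tau=O(n\sqrt{\log n})=o(n\Delta^2)$. The claim for SDP2 follows from Theorem~\ref{thm:main}(a).

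The matrix of SDP1 is $\mathcal L(G)$, where
\[
\mathcal L(G)=\Pi G\Pi+\frac{\tr(\Pi G\Pi)}{n(n-1)}E_n .
\]
This map is linear, with $\mathcal L(I_n)=I_n$ and $\two{\mathcal L(N)}\le2\two N$. By Lemma~\ref{lem:noise}, $\two N=O(n^{3/2})=o(n\Delta^2)$ with probability tending to one.

Write $K=pI_n+K'$. The matrix $K'$ is nonnegative, and its row sums equal $h$ on $\MC_1$ and $0$ on $\MC_2$. In (i) it is diagonal and $h=n\Delta^2$. In (ii) it is supported on the pairs and $h=2n\Delta^2$. In both cases
\[
\Pi K'\Pi=K'-\frac hn\big(\one_{\MC_1}\one^T+\one\one_{\MC_1}^T\big)+\frac h{2n}E_n,\qquad\tr(\Pi K'\Pi)=\tr K'-\frac h2 .
\]
Hence $\mathcal L(G)=pI_n+K'+T$, up to a matrix of operator norm $o(n\Delta^2)$, where $T$ is constant on blocks. Its values on $\MC_1\times\MC_1$, $\MC_1\times\MC_2$ and $\MC_2\times\MC_2$ are
\[
\frac{\Delta^2}4(-3,-1,5)\ \text{ in (i)},\qquad\frac{\Delta^2}4(-11,-5,5)\ \text{ in (ii)}.
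\]
Let $x\in\{\pm1\}^n$ equal $1$ on $\MC_2$, sum to zero on $\MC_1$, and in (ii) be constant on each pair. Then $xx^T$ maximizes $\ip{K',\cdot}$ over $\mathcal M$. In both cases $\ip{T,xx^T}=5n^2\Delta^2/16$ and $\ip{T,uu^T}=n^2\Delta^2/4$. Every solution $Z$ of SDP1 does at least as well as $xx^T$, so
\[
\Big(\frac1{16}-o(1)\Big)n^2\Delta^2\le\ip{T,Z-uu^T}\le\frac{11}4\,n^2\Delta^2\err(Z).
\]
Thus $\err(Z)\ge1/44-o(1)$. \qed

\end{document}
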